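# On the Cost of Retrieval in Two-Stage Bandits

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a two-stage bandit, the first stage retrieves $h$ of $k$ arms, and the second stage pulls one retrieved arm per round and observes only its reward. We determine what is lost when the first stage may run only $B$ times in $n$ rounds. Rewards lie in $[0,1]$, their means are chosen by an oblivious adversary, and expected regret is measured against the best fixed arm. For $2\le h\le k/2$, the minimax regret is
$$\Theta\Big(\min\Big\{n,\ \sqrt{kn}+\frac{kn}{hB}\Big\}\Big),$$
with absolute constants and no logarithmic factors. In particular, when loading an arm has unit cost and $k\le n$, two candidates reduce the $\tilde\Theta(k^{1/3}n^{2/3})$ rate of bandits with switching costs to $\Theta(\sqrt{kn})$, without additional feedback.

When mean rewards are affine in known features of fixed dimension $d$, we find a sharp threshold in the candidate set size. In the worst case, regret $\tilde O(\sqrt n)$ takes $\tilde\Theta(\sqrt n)$ retrievals if $2\le h\le d$, whereas $O(\log^2 n)$ retrievals suffice if $h\ge d+1$.

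## KEYWORDS

Multi-Armed Bandit, Two-Stage Systems, Switching Costs, Minimax Regret

## 1 INTRODUCTION

Large recommender systems select items in two steps. A retrieval stage reduces the corpus to a short candidate set, and a ranking stage chooses what to display. In on-device recommendation [9], the two steps run on different machines. The device can choose freely among the items it holds, but replacing them requires a request to the cloud.

Liu et al. [14] formulated this architecture as a two-stage stochastic bandit and studied how regret depends on the candidate set size $h$. Their motivation was the balance between cost and accuracy. However, their first stage runs in every round, so its cost does not appear in their bounds.

In this work, we make that cost explicit. The first stage may replace the candidate set at most $B$ times, and the second stage pulls one candidate per round. We allow the mean rewards to change arbitrarily over time, so a candidate set can become stale. For $h=1$, this is the bandit problem with a switching budget, whose regret is $\tilde\Theta(n\sqrt{k/B})$ for $k\le B\le n$ [2, 8]. Such a system needs nearly $n$ retrievals to reach regret $\sqrt n$. Shi, Lin and Jiao [15] avoided this barrier with two arms, in a model where every chosen arm returns feedback. In a recommender, an item that is not displayed returns none.

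The first challenge is that the same arms remain candidates for about $n/B$ rounds. The error caused by sampling these arms therefore accumulates over the whole block. Treating a block as one round gives regret of order $n/\sqrt B$ again. Learning the best candidate afresh in every block costs order $\sqrt{hBn}$, which is also too large.

The second challenge is to gain the full factor $h$. This calls for a learning rate at which the weights of the leading arms can change drastically between retrievals. The second stage must follow these changes while most arms are unavailable.

To address the first challenge, we let the second stage run the update of the first stage in real time. It plays so that its expected reward tracks the reward credited to that update, and the sampling error of a block cancels. For the second challenge, we always retrieve the leading arms, sample one group of the others, and represent the remainder by one anchor arm.

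Our contributions, all for an oblivious adversary and bounded rewards, are as follows.

- We determine the minimax regret up to absolute constants in $n,k,h,B$, for $2\le h\le k/2$ (Theorems 1 and 3). The second stage stores only $O(h)$ numbers.
- We show that two candidates remove the $n^{2/3}$ barrier for switching costs with ordinary bandit feedback (Corollary 1).
- For rewards affine in known $d$-dimensional features, we show that $d+1$ is exactly the smallest candidate set size at which polylogarithmically many retrievals give $\tilde O(\sqrt n)$ regret on every corpus (Theorems 2 and 3). Here $d$ is fixed, and we do not optimize the polynomial dependence on it.

## 2 PRELIMINARIES

We describe the reward model in Sec. 2.1 and the retrieval constraint in Sec. 2.2.

### 2.1 System Modeling

The corpus $\mathcal A$ contains $k$ arms. Before play begins, an adversary fixes a reward distribution on $[0,1]$ for each round $t$ and arm $a$, with mean $\mu_t(a)$. Pulling $a_t$ returns an independent draw $X_t$ from the corresponding distribution. The regret is
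$$R(n)=\max_{a\in\mathcal A}\sum_{t=1}^n\mu_t(a)-\mathbb E\sum_{t=1}^nX_t. \tag{1}$$
We write $a^*$ for a maximizer in Equation (1).

In the *tabular* setting, nothing more is assumed. In the *linear* setting, $\mathcal A\subset\mathbb R^d$ is known, $K=\operatorname{conv}\mathcal A$ has nonempty interior, and
$$\mu_t(a)=\beta_t+\langle\theta_t,a\rangle$$
for unknown $\beta_t,\theta_t$. Thus $d$ is the affine dimension of the corpus.

### 2.2 Problem Formulation

Before any round, the first stage may perform a *retrieval*, which replaces the candidate set $\mathcal S$ by any set of at most $h$ arms. The second stage must pull an arm in $\mathcal S$. An *$(h,B)$-policy* performs at most $B$ retrievals in every run, including the initial one. All decisions, including the retrieval times, may be randomized and may depend on all past observations.

We write $R^*(n,k,h,B)$ for the minimax regret of $(h,B)$-policies in the tabular setting. The letter $C$ denotes absolute constants that may change between occurrences. For a weight vector $w$, we write $w(F)=\sum_{a\in F}w_a$.

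## 3 TWO-STAGE BANDITS

We treat the tabular setting in Sec. 3.1 and the linear setting in Sec. 3.2.

### 3.1 Two-Stage Bandit with Tabular Retrieval

Assume $2\le h\le k\le n$. For a sufficiently small absolute constant $c_0\le1/2400$, set
$$r=\max\Big\{1,\Big\lfloor\frac{h-1}2\Big\rfloor\Big\},\quad \tau=\Big\lceil\frac nB\Big\rceil,\quad \eta=c_0\min\Big\{\frac1{\sqrt n},\frac r{\tau\sqrt k}\Big\},\quad \gamma=1200\eta\sqrt k.$$
Then $r\ge h/4$ and $\gamma\le1/2$. Time is divided into at most $B$ blocks of length $\tau$, the last possibly shorter.

We use the square-root update of [3, 16]. The *lag* of an arm with weight $p_a$ is $p_a^{-1/2}$. To *normalize* a vector of lags is to add the unique common constant for which all lags are positive and the weights sum to one.

**Algorithm 1: Anchored Retrieval.** Start with uniform weights $w$ on $\mathcal A$.

*First stage, at the start of a block:*

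1. Sort the arms by decreasing weight. Let $H$ be the first $r$ arms, or $H=\emptyset$ if $h=2$. Cut the remaining set $L$ into consecutive groups $G_j$ of size $r$, the last possibly smaller. Put $P=w(L)$.
2. Let $(\pi_j)$ be the average of four probability vectors on the groups, proportional respectively to
$$1,\qquad \max_{a\in G_j}w_a,\qquad w(G_j),\qquad \sum_{a\in G_j}w_a^{3/2}.$$
3. Draw a group $U$ from $(\pi_j)$, and write $\pi$ for its probability. Independently draw an anchor $b\in L$ with probability $w_b/P$. Retrieve $\mathcal S=H\cup U\cup\{b\}$.
4. Represent $L\setminus U$ by a set $V$ of $N=\lfloor w(L\setminus U)/\max_{L\setminus U}w\rfloor$ identical *proxies*, each of weight $w(L\setminus U)/N$. If $L=U$, put $V=\emptyset$. Let $\bar w=\max_{U\cup V}w$.
5. Initialize $p=w$ on $I=H\cup U\cup V$, together with $\xi=0$ and $\zeta_a=0$ for $a\in U\cup V$.

*Second stage, in each round of the block:*

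6. Call the round *calm* if $\sqrt{\bar w}|\xi|\le1/300$ has held throughout the block so far. Call $a\in U$ *live* if the round is calm and $\sqrt{w_a}|\zeta_a|\le1/300$ has also held throughout.
7. Create one *slot* for each arm of $H\cup U$, and a separate slot $0$ for $b$. Set $e_a=p_a$ on $H$,
$$e_a=\big(p_a-\tfrac{23}{24}w_a\big)/\pi\quad\text{for live }a,$$
and $e_a=0$ on the rest of $U$. Choose $e_0$ so that the entries sum to one.
8. Let $u$ put mass $1/2$ on slot $0$ and spread the rest evenly. Draw a slot from $q=(1-\gamma)e+\gamma u$ and pull its arm. Set $\hat X_s=X_t\mathbb 1\{s\text{ is drawn}\}/q_s$.
9. Set $y_a=\eta\hat X_a$ on $H$, and
$$y_a=\eta\hat X_0+\mathbb 1\{a\text{ is live}\}\,\eta(\hat X_a-\hat X_0)/\pi\quad\text{on }U\cup V.$$
10. Replace each lag $p_a^{-1/2}$ by $p_a^{-1/2}-y_a+\nu$, where $\nu$ normalizes. Add $\nu-\eta\hat X_0$ to $\xi$, and add $y_a-\eta\hat X_0$ to each $\zeta_a$.

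*First stage, at the end of the block:*

11. Take lags $p_a^{-1/2}$ on $H\cup U$ and $w_a^{-1/2}+\xi$ on $L\setminus U$. Normalize them to obtain the next $w$.

The proxies always share one weight. Hence the second stage stores $O(h)$ numbers and solves one scalar equation with $O(h)$ terms per round.

The design rests on the identity
$$\frac{\langle p,y\rangle}{\eta}=\sum_se_s\hat X_s+\frac{23}{24}\sum_{a\text{ live}}\frac{w_a}{\pi}(\hat X_a-\hat X_0). \tag{2}$$
The left side is the reward credited to the update. The first sum estimates the reward that the second stage earns, apart from forced exploration. The second sum uses only weights fixed before the retrieval. It would have mean zero if every arm of $U$ stayed live, even though $p$ is strongly correlated with $U$ and $b$.

### 3.2 Two-Stage Bandit with Linear Retrieval

Assume $n\ge2$, and let $\Lambda=d\ln n$. The first stage keeps an estimate $M$ of the cumulative reward vector, initially zero, and a temperature $T$. At each retrieval, it computes the mean $x$ and covariance $\Sigma$ of the density proportional to $\exp(\langle M,\cdot\rangle/T)$ on $K$. We count retrievals and do not bound the time of this computation.

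The second stage needs room to move in every direction around $x$. A deterministic candidate set may need $2d$ arms for this, as at the center of a cross-polytope. The following lemma shows that $d+1$ arms suffice if the center only has to be correct in expectation.

**Lemma 1 (Random Simplex).** *Let $x\in\operatorname{int}K$. There are random arms $a,b_1,\dots,b_d$ and numbers $s_i\in(0,1]$ such that the vectors $v_i=s_i(b_i-a)$ satisfy:*

*(a) They form a basis, in which every $v$ with $x\pm v\in K$ has coordinates of absolute value at most $4(d+1)$.*

*(b) The point $z=a+\frac1{2d}\sum_iv_i$ has expectation $x$.*

To *play* a point of $\operatorname{conv}\mathcal S$ means to pull a random candidate with that mean. Let $f_1,\dots,f_d$ be the standard basis, and put $\rho=1/(16d(d+1))$ and $\Gamma=d/\rho$.

**Algorithm 2: Simplex Retrieval ($h\ge d+1$).** Start with $T=T_1=\Gamma\sqrt{n/\Lambda}+4\Gamma/\rho$, and repeat the following epoch.

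1. Draw from Lemma 1 and retrieve $\{a,b_1,\dots,b_d\}$. Set $c=0\in\mathbb R^d$.
2. In each round, draw a uniform index $i$ and a uniform sign $\sigma$. With $y_t=4c/T$, play $z+\Sigma^{1/2}(y_t+\rho\sigma f_i)$.
3. Draw $\chi\in\{-1,1\}$ with mean $\sigma X_t$, and add $g_t=\Gamma\chi f_i$ to $c$.
4. Once $\|c\|>\rho T/4$, add $\Sigma^{-1/2}c$ to $M$, multiply $T$ by $1+\rho^2/(16\Lambda)$, and end the epoch.

The rounding in Line 3 makes the law of $g_t$ independent of the retrieved simplex. Without it, the length of an epoch could be correlated with $z$.

**Algorithm 3: Pair Retrieval ($h\ge2$).** Use blocks of length $\tau=\lceil\max\{n/B,\sqrt{n/(d^5\ln n)}\}\rceil$ and the fixed temperature $T=512d^2(d+1)^2\tau$.

1. At the start of a block, draw from Lemma 1 and draw a uniform index $i$. Retrieve $\{a,b_i\}$ and set $c=0\in\mathbb R$.
2. In each round, draw a uniform sign $\sigma$. With $y_t=c/(16\tau)$, play $a+(\frac12+y_t+\frac\sigma4)v_i$. Add $g_t=4\sigma X_t$ to $c$.
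3. At the end of the block, add $dc\,v_i^*$ to $M$, where $(v_i^*)$ is the dual basis of $(v_i)$.

## 4 REGRET ANALYSIS

We state the main steps here and prove them in Appendix A.

### 4.1 Upper Bound of Algorithm 1

We begin with the properties of the sampling rule.

**Lemma 2 (Sampling Bounds).** *For every possible $U$ and every $a\in U$,*
$$\pi\ge\frac r{4k},\qquad \frac{\sqrt{w_a}}\pi\le\frac{2\sqrt k}r,\qquad \frac{w(U)}\pi\le4P,\qquad \frac1\pi\sum_Uw^{3/2}\le4\sum_{U\cup V}w^{3/2}.$$
*Moreover, $\sqrt{\bar w}\le3\sqrt k/r$ and $\bar w\le P$.*

Next, we analyze one update. Write $Z=\sum_ap_a^{3/2}$ and $\bar y=Z^{-1}\sum_ap_a^{3/2}|y_a|$, with sums over $I$. Let $p'$ be the updated weights.

**Lemma 3 (One Step).** *If $\sqrt{p_a}\max\{|y_a|,\bar y\}\le1/18$ for all $a$, then $|\nu|\le2\bar y$ and*
$$\sum_a\sqrt{p'_a}-\sum_a\sqrt{p_a}\le\langle p,y\rangle-\nu+11\sum_ap_a^{3/2}y_a^2.$$

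The next lemma shows that the algorithm is well defined. We write $\mathbb E_t$ for expectation given everything before the slot is drawn in round $t$.

**Lemma 4 (Invariants).** *In every round, $e$ and $q$ are probability vectors, the hypothesis of Lemma 3 holds, and*
$$\mathbb E_t\sum_ap_a^{3/2}y_a^2\le C\eta^2\sqrt k.$$

This second-order term does not involve the block length. The block length matters only through the chance that an arm stops being live.

**Lemma 5 (Arms Stay Live).** *Condition on the history before a block and on $U,b$. Each $a\in U$ is live throughout the block with probability at least $1-\delta$, where $\delta=C\eta\sqrt k$.*

Combining these lemmas with Equation (2) gives the main upper bound.

**Theorem 1 (Regret Upper Bound of Algorithm 1).** *In the tabular setting, for $2\le h\le k\le n$ and $B\ge1$, Algorithm 1 is an $(h,B)$-policy with*
$$R(n)\le C\Big(\sqrt{kn}+\frac{kn}{hB}\Big).$$

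For $n<k$, the same bound follows from $R(n)\le n$. The first term is the usual cost of bandit feedback, and the second is the cost of limited retrieval. The latter depends only on $hB$, the number of arms that the first stage can send. Thus doubling the candidate set allows half as many retrievals.

Taking $h=2$ and $B=\lceil\sqrt{kn}\rceil$, and using the lower bound of [4], gives the following consequence.

**Corollary 1 (Loading Costs).** *Let $2\le h\le k\le n$. Suppose retrievals are unlimited, but loading an arm into the candidate set costs one. The minimax value of regret plus expected loading cost is $\Theta(\sqrt{kn})$.*

### 4.2 Upper Bounds of Algorithms 2 and 3

Both analyses use the potential
$$\Phi_T(M)=T\ln\mathbb E_{u\sim\mathrm{Unif}(K)}\exp(\langle M,u\rangle/T).$$
Let $\|v\|_\Sigma^2=v^\top\Sigma v$ and $a^\circ=(1-1/n)a^*+\operatorname{centroid}(K)/n$.

**Lemma 6 (Potential).** *The following hold.*

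*(a) $x+\Sigma^{1/2}u\in K$ whenever $\|u\|\le1$.*

*(b) If $\|v\|_\Sigma\le T/4$, then $\Phi_T(M+v)\le\Phi_T(M)+\langle x,v\rangle+\|v\|_\Sigma^2/T$.*

*(c) $\Phi_T(M)$ is nonincreasing in $T$, and $\Phi_T(M)\ge\langle M,a^\circ\rangle-T\Lambda$.*

**Theorem 2 (Regret Upper Bounds with Features).** *In the linear setting with $n\ge2$, for every corpus:*

*(a) Algorithm 2 uses $d+1$ candidates and $O(d^5\ln^2n)$ retrievals in every run, and*
$$R(n)\le Cd^{7/2}\sqrt{n\ln n}.$$

*(b) Algorithm 3 uses two candidates and at most $B$ retrievals, and*
$$R(n)\le C\Big(d^{5/2}\sqrt{n\ln n}+\frac{d^5n\ln n}B\Big).$$

Neither bound depends on $k$. In part (a), an epoch ends only after a large trend in the estimates, from which the second stage profits. That profit pays for raising the temperature, so the next retrieval requires a larger trend.

### 4.3 Lower Bound

An arm can be valuable during a short window in which it is never retrieved. This observation accounts for the second term in Theorem 1.

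**Theorem 3 (Minimax Lower Bounds).**

*(a) If $h\le k/2$, then*
$$R^*(n,k,h,B)\ge\frac1{100}\min\Big\{n,\sqrt{kn}+\frac{kn}{hB}\Big\}.$$

*(b) If $h\le d$ and $\mathcal A$ is the vertex set of a simplex in $\mathbb R^d$, every $(h,B)$-policy has worst-case regret at least $\lfloor n/(2B)\rfloor/(2d+2)$ in the linear setting.*

*(c) For every $h\ge2$, there is a corpus in $\mathbb R^2$ on which every $(h,B)$-policy has worst-case regret at least $\lfloor n/(9h^2)^{4B}\rfloor/(8h^2)$ in the linear setting.*

Part (a) matches Theorem 1. Part (c) shows that, even above the threshold $h=d+1$, order $\log n$ retrievals can be necessary for regret $\tilde O(\sqrt n)$. For fixed $d\ge2$, the worst case over corpora is as follows.

| Candidate set size | Retrievals for regret $\tilde O(\sqrt n)$ | Source |
|---|---|---|
| $h=1$ | $\tilde\Theta(n)$ | [1, 2, 8] |
| $2\le h\le d$ | $\tilde\Theta(\sqrt n)$ | Theorems 2(b), 3(b) |
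| $h\ge d+1$ | $O(\log^2n)$ | Theorem 2(a) |

## 5 RELATED WORK

### 5.1 Two-Stage Recommender Systems

Hron et al. [11] studied interactions between separately trained retrieval and ranking models. Liu et al. [14] studied UCB policies with stationary rewards and a first stage that sees few or no features. We keep their protocol of $h$ candidates, one pull and one reward. We limit how often the first stage runs, and we do not model features hidden from it. Our upper bounds include bounded stationary rewards, but our retrieval lower bounds use changing means.

### 5.2 Bandits with Limited Switching and Probing

Dekel et al. [8] proved the $n^{2/3}$ barrier, and Altschuler and Talwar [2] determined the rates under a switching budget up to logarithms. The closest work is that of Shi, Lin and Jiao [15]. They introduced costs for changing a set of chosen arms and obtained $O(\sqrt n)$ regret with feedback from the whole set. Theorem 1 needs only the pulled arm's reward and is optimal in all four parameters when $h\le k/2$.

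In bandits with probing [6, 10], the learner automatically earns the best reward in its set. Guan [10] proved a tight bound of order $k/h$, for $2\le h\le k/2$ and long horizons, when reward differences within a round are observed. His policy also combines an anchor, groups of arms and a square-root update. Our second stage has to learn which candidate to play, and Equation (2) replaces the gain from taking a maximum.

For linear rewards, we use the entropic potential of [7], ellipsoidal exploration as in [1], and the maximum-determinant argument of [5]. Lemma 1 is a randomized relative of the quantitative Steinitz theorem [13], which uses $2d$ points. Ito et al. [12] studied a related resource, obtaining polylogarithmically many optimization oracle calls for stochastic rewards and $\tilde O(n)$ calls for adversarial rewards, with no limit on candidate set size.

## 6 CONCLUSION

We determined the trade-off between regret, candidate set size and number of retrievals for tabular two-stage bandits with $2\le h\le k/2$ against an oblivious adversary. With known linear features, the cost of retrieval drops sharply at $h=d+1$. The exact tabular rate for $h$ close to $k$, and the optimal powers of $d$ and $\log n$ in the linear setting, remain open.

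## A APPENDIX

### A.1 Related Proofs for Theorem 1

**Proof of Lemma 2.** There are at most $k/r$ groups, so $\pi_j\ge r/(4k)$.

We also have $\sum_j\max_{G_j}w\le1/r$. This is immediate for $r=1$. Otherwise, each maximum is at most the average weight of the preceding group, with $H$ preceding $G_1$. Hence, for $a\in G_j$,
$$\pi_j\ge\frac14\Big(\frac rk+rw_a\Big)\ge\frac r2\sqrt{\frac{w_a}k}.$$

The third component of $(\pi_j)$ gives the third bound. The proxies have total weight $w(L\setminus U)$, and each has weight between $\max_{L\setminus U}w$ and twice that value. Thus $\sum_Lw^{3/2}\le\sum_{U\cup V}w^{3/2}$, and the fourth component gives the fourth bound.

Finally, $\pi_1\le1$ gives $\sqrt{\max_Lw}\le2\sqrt k/r$. The claims about $\bar w$ follow from $\bar w\le2\max_Lw$ and $w(U\cup V)=P$. □

**Proof of Lemma 3.** Put $z_a=\sqrt{p_a}(\nu-y_a)$. The normalizing value solves $F(\nu)=1$, where $F(\nu)=\sum_ap_a(1+z_a)^{-2}$ is decreasing.

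For $\nu\in[-\bar y,2\bar y]$, we have $|z_a|\le1/6$. On this range, convexity gives
$$1-2z\le(1+z)^{-2}\le1-\tfrac32z_++3z_-.$$
The lower bound yields $F(-\bar y)\ge1$. At $\nu=2\bar y$, the upper bound is at most $1-3\sqrt{p_a}\,\bar y+3\sqrt{p_a}|y_a|$, so $F(2\bar y)\le1$. Therefore $\nu\in[-\bar y,2\bar y]$.

Since $(1+z)^{-1}\le1-z+\frac65z^2$ for $|z|\le1/6$,
$$\sum_a\sqrt{p'_a}-\sum_a\sqrt{p_a}\le\langle p,y\rangle-\nu+\frac65\sum_ap_a^{3/2}(\nu-y_a)^2.$$
Jensen's inequality gives $Z\bar y^2\le\sum_ap_a^{3/2}y_a^2$. By Minkowski's inequality, the last sum in the display is therefore at most $9\sum_ap_a^{3/2}y_a^2$. □

**Proof of Lemma 4.** We use induction on the rounds of a block, with the additional claim that each $\sqrt{w_a}\zeta_a$ changes by at most $1/150$ per round. Since $\zeta_a$ changes only while $a$ is live, this claim implies $\sqrt{w_a}|\zeta_a|\le1/100$.

*Probabilities.* On $U\cup V$, Line 10 gives
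$$p_a^{-1/2}=w_a^{-1/2}+\xi-\zeta_a.$$
In a calm round, it follows that
$$\tfrac12w_a\le p_a\le2w_a\ \text{ on }U\cup V,\qquad \frac1\pi\sum_{a\text{ live}}p_a^{3/2}\le32Z, \tag{3}$$
where the second bound uses Lemma 2.

The lag of a live arm is within a factor $1\pm1/150$ of its initial value. Thus $|p_a/w_a-1|\le1/48$, and
$$\frac{w_a}{48\pi}\le e_a\le\frac{w_a}{16\pi}.$$
If any arm is live, then $\sum_Ue_a\le P/4\le p(U\cup V)/2$. In all cases, therefore, $e_0\ge p(U\cup V)/2$. Hence $e$ and $q$ are probability vectors, and
$$q_a\ge\frac{p_a}2\ \text{ on }H,\qquad q_a\ge\frac{w_a}{96\pi}\ \text{ for live }a,\qquad q_0\ge\frac{p(U\cup V)}4. \tag{4}$$
In a calm round, $q_0\ge P/8$. Forced exploration also gives $q_0\ge\gamma/2$, and $q_a\ge\gamma/(4r)$ for the other slots.

*Step sizes.* We consider each possible drawn slot.

- For $a\in H$, we have $q_a\ge p_a/2+\gamma/(4r)\ge\sqrt{p_a\gamma/(2r)}$. Hence $\sqrt{p_a}y_a\le\eta\sqrt{2r/\gamma}\le1/1200$.
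- For live $a$, Lemma 2 gives $\sqrt{w_a}y_a\le(2\sqrt k/r)(4r\eta/\gamma)=1/150$.
- For any other $a\in U$, we have $y=0$.
- For slot $0$, we have $\eta\hat X_0\le1/600$, and $\sqrt{w_a}\,\eta\hat X_0/\pi\le1/300$ for live $a$. Moreover, Equation (3) gives $\bar y\le33\eta\hat X_0<1/18$.

In the first two cases, $y$ is supported on $a$. Writing $p_{\max}=\max_Ip$, we then have $\sqrt{p_{\max}}\,\bar y\le\sqrt{p_a}y_a$, because $\sqrt{p_{\max}}\,p_a\le Z$. Together with Equation (3), these bounds prove the hypothesis of Lemma 3 and the additional induction claim.

*Second moment.* Summing over the drawn slot gives
$$\frac1{\eta^2}\mathbb E_t\sum_ap_a^{3/2}y_a^2\le\sum_H\frac{p_a^{3/2}}{q_a}+\sum_{\text{live}}\frac{p_a^{3/2}}{\pi^2q_a}+\frac1{q_0}\Big(p(U\cup V)+\sum_{\text{live}}\frac{p_a^{3/2}}{\pi^2}\Big).$$
We apply Equations (3) and (4) and Lemma 2. The first sum is at most $2\sqrt k$. The second has at most $r$ terms, each at most $C\sqrt k/r$. The last sum is at most $CP\sqrt k/r$ and is empty unless the round is calm. The total is at most $C\sqrt k$. □

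**Proof of Lemma 5.** Fix $a\in U$, and define
$$Y_t=\mathbb 1\{a\text{ live}\}\frac{\eta\sqrt{w_a}}\pi(\hat X_a+\hat X_0),\qquad Y'_t=\mathbb 1\{\text{calm}\}\sqrt{\bar w}\,(2\bar y+\eta\hat X_0).$$
These bound the changes in $\sqrt{w_a}\zeta_a$ and, during calm rounds, in $\sqrt{\bar w}\xi$. If $a$ stops being live, one of their sums over the block exceeds $1/300$.

By Lemma 2 and Equation (4),
$$\mathbb E_tY_t\le\frac{4\eta\sqrt k}r,\qquad \mathbb E_tY_t^2\le\frac{\eta^2w_a}{\pi^2}\Big(\frac{96\pi}{w_a}+\frac8P\Big)\le\frac{C\eta^2k}r.$$

For $Y'_t$, consider a calm round and put $\omega_s=p_s^{3/2}/Z$. The quantity $2\bar y+\eta\hat X_0$ is at most $2\eta\omega_s/q_s$ if $s\in H$ is drawn, and at most $2\eta\omega_s/(\pi q_s)$ if a live $s$ is drawn. It is at most $67\eta/q_0$ if slot $0$ is drawn, and is zero otherwise. Equations (3) and (4) give
$$\mathbb E_tY'_t\le133\eta\sqrt{\bar w},\qquad \mathbb E_t(Y'_t)^2\le C\eta^2\bar w\Big(\frac{\sum_sp_s^2}{\pi Z^2}+\frac1P\Big).$$
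Here $\bar w\le2p_{\max}$ and $p_{\max}\sum_sp_s^2\le p_{\max}^{3/2}Z\le Z^2$. By Lemma 2, the two moments are at most $C\eta\sqrt k/r$ and $C\eta^2k/r$.

None of these constants depends on $c_0$. Since $\tau\eta\sqrt k/r\le c_0$, we can fix $c_0$ so that the conditional means of each sequence sum to at most $1/600$. Chebyshev's inequality for the centered martingales now bounds the failure probability by $C\tau\eta^2k/r\le C\eta\sqrt k$. □

**Proof of Theorem 1.** Consider the potential
$$W(w)=w_{a^*}^{-1/2}+\sum_{a\in\mathcal A}\sqrt{w_a},$$
which is positive and starts at $2\sqrt k$. Let $y_*=y_{a^*}$ if $a^*\in H\cup U$, and $y_*=\eta\hat X_0$ otherwise. Before the normalization in Line 11, the lag of $a^*$ has changed over the block by $\sum_t(\nu-y_*)$.

The contribution of $L\setminus U$ to $\sum_a\sqrt{w_a}$ changes by
$$\sum_{a\in L\setminus U}w_a\frac{-\xi}{1+\xi\sqrt{w_a}}.$$
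The function $s\mapsto-\xi/(1+\xi s)$ is nondecreasing while its denominator is positive. The proxies have positive lags, the same total initial weight as these arms, and individual initial weights at least as large. Thus the denominators are positive, and this change is at most the change in $\sum_V\sqrt{p_a}$.

Normalization cannot increase $W$. Indeed, for lags $\ell_a$, the convex function $s\mapsto\ell_{a^*}+s+\sum_a(\ell_a+s)^{-1}$ is minimized exactly when the weights sum to one. Summing Lemma 3 over all rounds and applying Lemma 4, we obtain
$$\frac1\eta\,\mathbb E\sum_t\big(y_*-\langle p,y\rangle\big)\le\frac{2\sqrt k}\eta+C\eta n\sqrt k. \tag{5}$$

It remains to compare the left side with the regret. Fix $t$ and condition on the history before its block. If $a^*\in H$, then $\mathbb Ey_*/\eta=\mu_t(a^*)$. Otherwise,
$$\frac{\mathbb E_ty_*}\eta=\mu_t(b)+\frac{\mathbb 1\{a^*\text{ live}\}}\pi\big(\mu_t(a^*)-\mu_t(b)\big).$$
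With $\mathbb 1\{a^*\in U\}$ as the indicator, this has expectation $\mu_t(a^*)$, because $U$ and $b$ are independent. By Lemma 5, the replacement changes the expectation by at most $\delta$. Thus $\mathbb Ey_*/\eta\ge\mu_t(a^*)-\delta$.

Similarly,
$$\mathbb E\sum_{a\in U}\frac{w_a}\pi\big(\mu_t(a)-\mu_t(b)\big)=\sum_{a\in L}w_a\mu_t(a)-P\,\mathbb E\mu_t(b)=0.$$
Restricting this sum to live arms changes its expectation by at most $P\delta\le\delta$. Since $q\ge(1-\gamma)e$, Equation (2) gives $\mathbb E\langle p,y\rangle/\eta\le\mathbb EX_t+\gamma+\delta$.

Substituting into Equation (5),
$$R(n)\le\frac{2\sqrt k}\eta+C\eta n\sqrt k\le C\Big(\sqrt{kn}+\frac{k\tau}r\Big).$$
The result follows from $r\ge h/4$, $\tau\le n/B+1$ and $k\le n$. □

### A.2 Related Proofs for Theorem 2

**Proof of Lemma 1.** Translate so that $x=0$. For each arm $b$, define
$$s_b=\max\{s\in[0,1]:-sb\in K\}>0,\qquad \tilde b=s_b(b,1)\in\mathbb R^{d+1}.$$
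If $0=\sum_b\alpha_bb$ is a convex combination, then $-\alpha_bb\in K$, so $\alpha_b\le s_b$.

Suppose $\pm v\in K$. By Carathéodory's theorem, $v$ and $-v$ are convex combinations with weight vectors $\alpha^+$ and $\alpha^-$, each supported on at most $d+1$ arms. Their average represents $0$. Therefore
$$(v,0)=\sum_b\frac{\alpha^+_b-\alpha^-_b}{2s_b}\,\tilde b$$
has at most $2(d+1)$ nonzero coefficients, each of absolute value at most one.

Choose a set $D$ of $d+1$ arms maximizing $|\det(\tilde b:b\in D)|$. By Cramer's rule, every lifted arm has coordinates in $[-1,1]$ in this basis. Hence $(v,0)=\sum_Dc_b\tilde b$ with $|c_b|\le2(d+1)$.

For each arm $a$, write $(a,1)=\sum_Dt_b\tilde b$, and let $b'$ maximize $|t_b|$. Eliminate $\tilde b'$ between these two expansions and apply the map $(u,\lambda)\mapsto u-\lambda a$. This gives
$$v=\sum_{b\in D\setminus\{b'\}}\Big(c_b-c_{b'}\frac{t_b}{t_{b'}}\Big)s_b(b-a).$$
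The coefficients are at most $4(d+1)$ in absolute value. The admissible $v$ span $\mathbb R^d$, so these $d$ vectors form a basis. This proves (a) for every choice of $a$.

Let $z_a$ be the resulting point $z$. Given a linear functional $\varphi$, choose $a$ maximizing it over $\mathcal A$, so that $\varphi(a)\ge0$. Since $-s_bb\in K$, each $\varphi(v_i)\ge-2\varphi(a)$, and therefore $\varphi(z_a)\ge0$. By separation, $0\in\operatorname{conv}\{z_a\}$. Drawing $a$ from the corresponding convex weights proves (b). □

**Proof of Lemma 6.** We use [7, Lemma 2]: every centered real log-concave variable $Y$ satisfies $|\mathbb EY^3|\le2(\mathbb EY^2)^{3/2}$.

For $v\ne0$, let $\psi$ be the cumulant generating function of $\langle v,\cdot\rangle/T$ under the density defining $x$, and put $\lambda=\|v\|_\Sigma/T$. All exponential tilts of this variable are log-concave. Hence $(\psi'')^{-1/2}$ is $1$-Lipschitz, and for $s\ge0$,
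$$\frac{\lambda^2}{(1+s\lambda)^2}\le\psi''(s)\le\frac{\lambda^2}{(1-s\lambda)^2},$$
where the upper bound requires $s\lambda<1$.

Integrating the lower bound over $[0,\infty)$ gives $\max_K\langle v,\cdot\rangle\ge\langle v,x\rangle+\|v\|_\Sigma$, which proves (a). For $\lambda\le1/4$, the upper bound gives $\psi(1)\le\psi'(0)+\lambda^2$, which proves (b).

Monotonicity in (c) is the power mean inequality. The set $(1-1/n)a^*+K/n$ has relative volume $n^{-d}$ and centroid $a^\circ$. Restricting the expectation to this set and applying Jensen's inequality gives the remaining bound. □

**Proof of Theorem 2(a).** At the start of each round, $\|y_t\|\le\rho$. By Lemmas 1(a) and 6(a), the point played equals $a+\sum_i\lambda_iv_i$ with $0\le\lambda_i\le1/d$. It therefore lies in $\operatorname{conv}\mathcal S$.

*Independence.* Fix in advance independent seeds for drawing the successive simplices. Given all these seeds, the past and the index $i$, averaging over $\sigma$ shows that $\chi$ has mean $\rho\langle\theta_t,\Sigma^{1/2}f_i\rangle$. A sign is determined in law by its mean. Thus the conditional law of $g_t$ depends only on $\theta_t$ and $\Sigma$, and $\hat\theta_t=\Sigma^{-1/2}g_t$ has conditional mean $\theta_t$.

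The epoch index, $x$, $\Sigma$ and $y_t$ are functions of $g_1,\dots,g_{t-1}$. By induction, the sequence $(g_t)$ is independent of the seeds. Lemma 1(b) then gives $\mathbb E[z-x]=0$ in each round. Since $\mu_t(a^\circ)\ge\mu_t(a^*)-1/n$,
$$R(n)\le1+\mathbb E\sum_t\langle\hat\theta_t,a^\circ-x-\Sigma^{1/2}y_t\rangle. \tag{6}$$

*One epoch.* Let an epoch have length $m$ and final sum $c$. Then $\|c\|\le\rho T/4+\Gamma\le T/4$, and
$$\sum_t\langle g_t,y_t\rangle=\frac2T\big(\|c\|^2-m\Gamma^2\big).$$
By Lemma 6(b),
$$\sum_t\langle\hat\theta_t,x+\Sigma^{1/2}y_t\rangle\ge\Phi_T(M+\Sigma^{-1/2}c)-\Phi_T(M)+\frac{\|c\|^2}T-\frac{2m\Gamma^2}T.$$

*All epochs.* Let $J$ be the epoch containing round $n$. In each epoch $j<J$,
$$\|c\|^2/T_j\ge\rho^2T_j/16=\Lambda(T_{j+1}-T_j).$$
By Lemma 6(c), the potential differences sum to at least $\langle\sum_t\hat\theta_t,a^\circ\rangle-\Lambda T_J$. The terms in $T_J$ cancel, and Equation (6) gives
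$$R(n)\le1+\Lambda T_1+\frac{2\Gamma^2n}{T_1}\le C\big(d^{7/2}\sqrt{n\ln n}+d^6\ln n\big).$$
The last term is absorbed using $R(n)\le n$ and $\min\{n,d^6\ln n\}\le d^3\sqrt{n\ln n}$.

Finally, every completed epoch has $\rho T_j/4<\Gamma n$, so $T_j<nT_1$. Hence $J\le2+32\Lambda\ln n/\rho^2=O(d^5\ln^2n)$. □

**Proof of Theorem 2(b).** We have $|c|\le4\tau$ and $|y_t|\le1/4$, so the point played lies between $a$ and $b_i$. Condition on the history before a block. Given the pair and the past, $g_t$ has mean $\langle\theta_t,v_i\rangle$. Averaging over the pair gives
$$\mathbb E[dc\,v_i^*]=\sum_t\theta_t,\qquad \mathbb E[a+v_i/2]=x,$$
with the sum taken over the block.

Lemmas 1(a) and 6(a) imply $\|v_i^*\|_\Sigma\le4(d+1)$. Thus $\|dc\,v_i^*\|_\Sigma\le T/4$, and Lemma 6(b) bounds the increase in $\Phi_T$ by $\langle x,dc\,v_i^*\rangle+c^2/(32\tau)$. On the other hand,
$$\sum_ty_tg_t=\frac{c^2-\sum_tg_t^2}{32\tau}\ge\frac{c^2}{32\tau}-\frac12.$$
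It follows that $\mathbb E\sum_t\langle\theta_t,a_t\rangle$ is at least the expected increase in $\Phi_T$, minus $1/2$.

Summing over blocks and using Lemma 6(c), we get $R(n)\le1+T\Lambda+\frac12\lceil n/\tau\rceil$. Substituting $\tau$ proves the claim. As in part (a), the rounding term $O(d^5\ln n)$ is absorbed using $R(n)\le n$. □

### A.3 Proof of Theorem 3

For parts (a) and (b), take $m$ disjoint time windows of length $\lfloor n/m\rfloor$, and run the policy with all rewards zero. Call a window–arm pair *missed* if the arm is never a candidate during that window.

Suppose some pair is missed with probability at least $\alpha$. Give that arm reward one in that window, and leave all other rewards zero. On the event that the pair is missed, the two runs coincide and the policy earns nothing. It never earns more than this arm. Its regret is therefore at least $\alpha\lfloor n/m\rfloor$.

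**(a)** Put $A_1=\min\{n,\sqrt{kn}\}$ and $A_2=\min\{n,kn/(hB)\}$. By [4, Theorem 5.1], every bandit policy has worst-case regret at least $A_1/20$.

Let $m=\lceil4hB/k\rceil$. If $m>n$, then $A_2<4\le4A_1$, and this bound suffices. Otherwise, count the candidate sets used in each window. These counts sum to at most $m+B$, so at most $h(m+B)\le3km/4$ pairs are not missed. We may take $\alpha=1/4$, which gives regret at least $n/(8m)\ge A_2/64$. In both cases, the worst-case regret is at least $(A_1+A_2)/100$.

**(b)** Every function on the vertices of a simplex is affine. Take $m=2B$. At least $B$ windows use a single candidate set, and each of them misses an arm. There are $2B(d+1)$ pairs, so we may take $\alpha=1/(2d+2)$.

**(c)** Let $\mathcal A$ be the regular $2h$-gon on the unit circle. Use $4B$ consecutive phases of lengths $n_j=n_1(9h^2)^{j-1}$, where $n_1=\lfloor n/(9h^2)^{4B}\rfloor$. We may assume $n_1\ge1$. In phase $j$, choose an independent uniform vertex $u_j$ and give rewards $(1+\langle u_j,a\rangle)/2$. Every other vertex earns at least $\sin^2(\pi/(2h))\ge1/h^2$ less per round than $u_j$.

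Some phase $j$ contains a retrieval with probability at most $1/4$. Necessarily $j>1$. Set all rewards after this phase to zero, which does not affect the earlier play. The candidate set inherited by phase $j$ is independent of $u_j$ and omits it with probability at least $1/2$. Hence $u_j$ is unavailable throughout the phase with probability at least $1/4$.

The expected regret against $u_j$ is therefore at least
$$\frac{n_j}{4h^2}-\sum_{i<j}n_i\ge\frac{n_j}{8h^2}\ge\frac{n_1}{8h^2}.$$
Some fixed choice of the vertices attains this bound. □
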